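# How Small Can the Moduli Be? Sharp Limits of Private Frequency Estimation from Residues

Claude

*Autonomous unpublished manuscript*

## Abstract

ModularSubsetSelection (MSS) (Arcolezi 2025) shortens locally private reports by reducing an input from a domain of size $k$ modulo a smaller integer and then applying SubsetSelection (SS). We determine how small the moduli can be. If all moduli are at most $M$, the smallest normalized eigenvalue of the complete residue design is $\exp(-(2\pi+o(1))k/M)$ throughout the range $\sqrt k\ll M\ll k$. When $k/M^2\to\alpha\in(0,3/\pi^2)$, it is $\exp(-(2\Lambda(\alpha)+o(1))M)$, where $\Lambda$ is given by an extremal problem that we solve in closed form for $\alpha\le1/5$. For $\alpha>3/\pi^2$ the design is singular. The same eigenvalue is the optimal constant in the lower bound for the large sieve.

For unbiased private estimation we obtain sharp thresholds. MSS attains the optimal mean squared error when $M$ exceeds $2\pi k/\ln k$ by a constant factor, and loses a power of $k$ when $M$ falls short by a constant factor. With arbitrary randomizers of the residue, the threshold is $\pi k/\ln k$. In contrast, if large moduli may be used rarely, then any *mean* modulus growing faster than $\sqrt{k\ln k}$ gives optimal error, and this order is necessary for pairwise-coprime moduli.

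## 1 Introduction

Private telemetry systems build histograms from reports that are randomized on the user's device. The usual requirement is $\varepsilon$-local differential privacy ($\varepsilon$-LDP): changing a user's input changes the probability of any report by a factor of at most $e^\varepsilon$. SS (Wang et al. 2016; Ye and Barg 2018) has optimal error in this model, but for fixed $\varepsilon$ it sends $\Theta(k)$ bits.

MSS has each user draw a modulus $m$ and apply SS to $x\bmod m$, which takes $\Theta(m)$ bits. The Chinese Remainder Theorem identifies a single input from very small moduli. The server, however, sees only one residue per user and must recover a whole histogram. Three quantities decide whether this works:

1. **Conditioning:** how stably the residue histograms determine the input histogram.
2. **Largest modulus:** the worst-case message length.
3. **Mean modulus:** the average message length.

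**Problem Statement.** Each of $n$ users holds an element of $[k]=\{0,\dots,k-1\}$, and $\mathbf f$ is their normalized histogram. In a *residue protocol*, each user independently draws $m$ from a public distribution $(w_m)$. The user sends $m$ together with the output of an $\varepsilon$-LDP randomizer, with finite range, applied to $x\bmod m$. The protocol is *SS-based* if every randomizer is SS, with any subset size. MSS is the SS-based case in which $w$ is uniform on pairwise-coprime moduli.

For a decoder that is unbiased on every dataset, define the *inflation*
$$
\mathcal I=\frac nV\max_{\text{datasets}}\frac1k\,\mathbb E\|\hat{\mathbf f}-\mathbf f\|_2^2,\qquad V=\frac{4e^\varepsilon}{(e^\varepsilon-1)^2}.
$$
We fix $\varepsilon$ and let $k\to\infty$. All bounds on $\mathcal I$ are uniform in $n$. SS has $\mathcal I=1+o(1)$, and every unbiased scheme has $\mathcal I\ge1-o(1)$ (Park, Nam, and Lee 2024, Theorem 3.9; Pan 2026, Proposition 1). We ask which moduli allow $\mathcal I=1+o(1)$, and how fast accuracy deteriorates for smaller ones.

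| Protocols | Resource | $\mathcal I=1+o(1)$ if | Best inflation otherwise |
|---|---|---|---|
| SS-based, including MSS | largest modulus $tk/\ln k$ | $t>2\pi$ | $k^{2\pi/t-1+o(1)}$ |
| All residue protocols | largest modulus $tk/\ln k$ | $t>\pi$ | $k^{2\pi/t-2+o(1)}$ |
| Pairwise-coprime moduli | mean modulus $\bar m$ | $\bar m/\sqrt{k\ln k}\to\infty$ | $\Omega(\sqrt{k\ln k}/\bar m)$ |

*Table 1: The thresholds proved in Theorems 2 and 3.*

**Related work.** Other encodings reach optimal or nearly optimal error with $O(\log k)$ bits (Feldman et al. 2022; Park, Nam, and Lee 2024; Pan 2026). Our subject is the power of residues, and we do not improve those message lengths.

In the Fourier domain, the design formed by all moduli up to $M$ becomes the large sieve matrix. Its largest eigenvalue is bounded by the classical large sieve inequality. Ramaré (2007) computed the second moment of its spectrum, and Boca and Radziwiłł (2020) proved that the spectrum has a limiting distribution when $k/M^2$ converges. These results do not control the smallest eigenvalue. Schlage-Puchta (2009) proved a lower bound for random vectors. To our knowledge, the best lower bound for all vectors when $M<k$ is due to Ramaré (preprint). It has the form $e^{-ck/M}$ with an unspecified constant, and it requires $M$ to be within a logarithmic factor of $k$.

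Our proofs draw on several established ideas. Constrained potential theory for polynomials on discrete sets is due to Rakhmanov (1996) and Dragnev and Saff (1997). Gaussian multipliers in contour-integral sampling formulas appear in Schmeisser and Stenger (2007). The distribution of Farey fractions near a rational was studied by Kargaev and Zhigljavsky (1997).

**Our Contributions.** Residues modulo $m$ reveal the Fourier transform of $\mathbf f$ at the fractions $a/m$. No such fraction lies in $(0,1/M)$, so a Chebyshev polynomial can be exponentially large there while remaining small at every observed frequency.

Our main result, Theorem 1, shows that this gap determines the exponent of the smallest eigenvalue, including its constant, as soon as $M/\sqrt k\to\infty$. It also gives the exponent when $M$ is of order $\sqrt k$, where the density of fractions beside the gap matters. The main tool is a local interpolation inequality that loses no power of $k$. This precision yields the two sharp thresholds in Table 1. Theorem 3 gives a multiscale choice of moduli whose average message length is nearly the square root of that of SS. Theorem 4 shows that the exponential barrier persists for biased estimators and adaptive moduli, even without privacy.

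**Comparison with the analysis of MSS.** Theorem 4 of Arcolezi (2025) asserts a bounded condition number for $\ell$ primes of size $\Theta(k/\ell)$. By Corollary 1 below, the condition number is $e^{\Omega(\ell)}$, so that assertion fails for large $\ell$. The argument given there bounds a single off-diagonal entry of the Gram matrix, whereas Gershgorin's theorem needs a row sum. The reported experiments are unaffected, because the implementation checks the condition number numerically. Corollary 1 shows that this check can succeed only if some modulus is $\Omega(k)$.

## 2 Preliminaries

Write $T=k/M$, $e(t)=e^{2\pi it}$ and $\|\cdot\|=\|\cdot\|_2$. The letters $c,C$ denote positive constants, which may depend on $\varepsilon$ in statements about protocols.

**Residues and frequencies.** Let $A_m[a,x]=\mathbf 1\{x\equiv a\bmod m\}$ for $a\in[m]$ and $x\in[k]$. For $g\in\mathbb C^k$, let
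$$
P_g(\theta)=\sum_{x\in[k]} g_x\,e\big((x-\tfrac{k-1}2)\theta\big).
$$
The function $|P_g|$ is $1$-periodic. Parseval's identity gives
$$
\|A_mg\|^2=\frac1m\sum_{a\in[m]}|P_g(a/m)|^2,\qquad
\int_0^1|P_g(\theta+iy)|^2\,d\theta\le e^{2\pi k|y|}\|g\|^2, \tag{1}
$$
with equality in the second relation when $y=0$.

**The large sieve form.** Let $\mathcal F$ be the set of rationals with denominator at most $M$. Let $\mathcal P$ be the set of primes in $(M^{3/4},M]$, and put $\mathcal F'=\{a/p:a\in\mathbb Z,\ p\in\mathcal P\}$. Distinct points of $\mathcal F$ are at least $M^{-2}$ apart. For a $1$-periodic set $X\subseteq\mathcal F$, define
$$
\mathcal E_X(g)=\frac1{M^2}\sum_{\theta\in X\cap[0,1)}|P_g(\theta)|^2,\qquad \lambda(X)=\min_{\|g\|=1}\mathcal E_X(g).
$$
Thus $M^2\lambda(\mathcal F)$ is the smallest eigenvalue of the large sieve matrix, which is real and symmetric. By the Vandermonde determinant, this eigenvalue is positive exactly when $k\le\sum_{m\le M}\varphi(m)\sim3M^2/\pi^2$.

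**Local density of fractions.** Define
$$
\rho(x)=x^{-2}\sum_{1\le j\le|x|}\varphi(j),
$$
with $\rho=0$ on $(-1,1)$. We have $\rho(x)\to3/\pi^2$ as $|x|\to\infty$, and $0.215\le\rho(x)\le1$ for $|x|\ge1$ (Appendix A).

Let $\mathfrak M$ be the set of reals within $(\ln M)^{44}/M$ of a fraction with denominator at most $(\ln M)^{44}$. Let $X_0$ be the set of points of $\mathcal F'$ within twice that distance of such a fraction. By separation, $X_0$ has at most $M(\ln M)^C$ points per period. Finally, let $X[\theta_0]=\{x:\theta_0+x/M\in X\}$ be the set $X$ magnified around $\theta_0$.

**Lemma 1 (Local counts).** *Fix $R$, let $M$ be large, let $\theta_0\in\mathbb R$, and let $I\subseteq[-R,R]$ be an interval.*

*(a) Let $b/d$ be a reduced fraction with $d\le\sqrt M$ and $|\theta_0-b/d|\le1/(d\sqrt M)$, and put $x_0=M(b/d-\theta_0)$. Then*
$$
|\mathcal F[\theta_0]\cap I|=M\int_I\rho\big(d(x-x_0)\big)\,dx+O_R(\sqrt M\ln M).
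$$

*(b) There is $x_0$, independent of $I$, such that $|\mathcal F'[\theta_0]\cap I|\ge c|I|M/\ln M$ whenever $(\ln M)^{-4}\le|I|\le1/2$ and $I$ is disjoint from $(x_0-1,x_0+1)$. If $\theta_0\notin\mathfrak M$, disjointness is not needed.*

The fraction in (a) always exists by Dirichlet's theorem. The lemma is proved in Appendix A.

**Definition 1 (Profile).** A *$(\gamma,L)$-profile* is a subharmonic function $v$ on $\mathbb C$ whose Riesz measure $\Delta v/2\pi$ is supported on $\mathbb R$ with a bounded density $\sigma$, and which satisfies
$$
\pi\gamma|\operatorname{Im}z|\le v(z)\le\pi\gamma|\operatorname{Im}z|+L\qquad(z\in\mathbb C).
$$

Profiles are continuous because $\sigma$ is bounded. A profile describes the logarithmic size of a function with real zeros of density $\sigma$. For example, $\pi\gamma|\operatorname{Im}z|$ is a $(\gamma,0)$-profile with $\sigma=\gamma$. Define
$$
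\Lambda(\alpha)=\inf\{L:\text{ some }(\alpha,L)\text{-profile has }\sigma\le\rho\text{ a.e.}\}. \tag{2}
$$

**Lemma 2.** *$\Lambda$ is finite and continuous on $(0,3/\pi^2)$.*

*Proof.* Choose $\eta>0$ and $R_0$ such that $\rho\ge\alpha+\eta$ for $|x|\ge R_0$. Let $\sigma$ equal $0$ for $|x|<R_0$, equal $\alpha+\eta$ for $R_0\le|x|<R_0(1+\alpha/\eta)$, and equal $\alpha$ elsewhere. Then $\sigma-\alpha$ is bounded, has compact support and has integral zero, so its logarithmic potential is bounded. Adding $\pi\alpha|\operatorname{Im}z|$ and a constant to that potential gives a profile, which proves finiteness. Convex combinations of profiles are profiles. Hence $\Lambda$ is convex, and therefore continuous. ∎

## 3 Residue Protocols

All our upper bounds use the following protocol.

### 3.1 User-Side Obfuscation

The parameters are a distribution $w$ on moduli $m\ge2$ and a probe probability $\eta$. Probes are used only in Theorem 2(b). Put $B=(e^\varepsilon+1)/(e^\varepsilon-1)$.

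> **Algorithm 1 (input $x\in[k]$).**
>
> 1. With probability $1-\eta$, draw $m\sim w$ and set $\omega=\max(1,\lfloor m/(e^\varepsilon+1)\rceil)$. Draw an $\omega$-subset $Z\subseteq[m]$, giving weight $e^\varepsilon$ to subsets that contain $x\bmod m$ and weight $1$ to the others. Send $(m,Z)$.
> 2. Otherwise, draw $a/p$ uniformly from $X_0\cap[0,1)$. Let $\psi\in\mathbb R^k$ be $(\cos(2\pi aj/p))_j$ or $(\sin(2\pi aj/p))_j$, with equal probability. Draw $b\in\{-B,B\}$ with mean $\psi_x$. Send $b$ and the choice of $\psi$.

Both branches depend on $x$ through a single residue. Their likelihood ratios are at most $e^\varepsilon$ and $(B+1)/(B-1)=e^\varepsilon$, respectively, so Algorithm 1 is an $\varepsilon$-LDP residue protocol. With $\eta=0$ and $w$ uniform on a set of large primes, it is the user side of MSS.

### 3.2 Server-Side Estimation

Let $p_m=\omega e^\varepsilon/(\omega e^\varepsilon+m-\omega)$ and $q_m=(\omega-p_m)/(m-1)$ be the inclusion probabilities of the true residue and of any other residue. Put $\beta=V/B^2$. The server maps the two kinds of report to
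$$
\xi=A_m^\top\hat s\quad\text{with }\hat s=\frac{\mathbf 1_Z-q_m\mathbf 1}{p_m-q_m},\qquad\text{or}\qquad\xi=\beta b\psi .
$$
Then $\mathbb E[\xi\mid x]=G\mathbf e_x$, where
$$
G=(1-\eta)G_w+\eta\beta\,\mathbb E[\psi\psi^\top],\qquad G_w=\sum_mw_mA_m^\top A_m .
$$
When $G$ is invertible, the estimator $\hat{\mathbf f}=G^{-1}\frac1n\sum_i\xi_i$ is therefore unbiased on every dataset.

**Lemma 3 (Variance).** *Let $\nu_1,\dots,\nu_k>0$ be the eigenvalues of $G$. Then $\mathcal I\le\frac Ck\sum_i\nu_i^{-1}$. If the smallest modulus tends to infinity and all but $o(k)$ eigenvalues are at least $1-o(1)$, then*
$$
\mathcal I\le1+o(1)+\frac Ck\sum_{\nu_i<1/4}\nu_i^{-1}. \tag{3}
$$

*Proof.* Fix $x$ and put $a=x\bmod m$. Let $\Pi_m$ be the projection of $\mathbb R^m$ onto the span of $\mathbf e_a$ and $\mathbf 1$. We have $p_m>q_m$, $p_m\to1/2$ and $q_m\to1/(e^\varepsilon+1)$, so $\inf_m(p_m-q_m)>0$.

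The covariance of $\hat s$ commutes with the permutations that fix $a$. For $m\ge3$ it therefore acts on $\ker\Pi_m$ as a scalar, which is at most
$$
\frac{m-1}{m-2}\cdot\frac{q_m(1-q_m)}{(p_m-q_m)^2}\longrightarrow V .
$$
The covariance annihilates $\mathbf 1$. Its eigenvalue in the remaining direction $\mathbf e_a-\mathbf 1/m$ is at most $2\operatorname{Var}\hat s_a\le C$. Hence $\mathbb E[\hat s\hat s^\top]\preceq V_mI+C\Pi_m$, with $V_m\le C$ and $V_m\to V$.

Put $\Xi=\mathbb E[\xi\xi^\top\mid x]$. Since $\beta^2B^2=V\beta$, we obtain $\Xi\preceq CG$. If the smallest modulus tends to infinity, we also obtain
$$
\Xi\preceq(V+o(1))G+E,\qquad E=C\sum_mw_mA_m^\top\Pi_mA_m ,
$$
where $\operatorname{Tr}E\le C\max_m\lceil k/m\rceil=o(k)$.

By independence of the users, $Vk\,\mathcal I\le\max_x\operatorname{Tr}(G^{-2}\Xi)$. The bound $\Xi\preceq CG$ gives the first claim. For the second, expand the trace in an eigenbasis of $G$. Use the first bound on $\Xi$ where $\nu_i<1/4$, and the second bound elsewhere. The latter terms sum to at most $(V+o(1))k+16\operatorname{Tr}E$. ∎

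**Lemma 4 (Bulk of the spectrum).** *If $w$ is uniform on a set $\mathcal S$ of primes, each at least $k^{1/3}$, then*
$$
\|G_w-I\|_F^2\le\frac{4k^2}{|\mathcal S|^2}\sum_{p\in\mathcal S}\frac1p .
$$

*Proof.* The diagonal entries of $G_w$ equal $1$. An entry with $|x-x'|=h\ge1$ equals $r(h)/|\mathcal S|$, where $r(h)\le2$ counts the primes of $\mathcal S$ that divide $h$. There are at most $2k$ such entries for each $h$. Finally, $\sum_{h<k}r(h)^2\le2\sum_{h<k}r(h)\le2\sum_pk/p$. ∎

## 4 Analysis of Residue Protocols

### 4.1 Conditioning of the Residue Design

**Theorem 1 (Smallest eigenvalue).** *Let $k,M\to\infty$.*

*(a) If $k/M\to\infty$ and $k=o(M^2)$, then*
$$
\boxed{\lambda(\mathcal F)=\exp\big(-(2\pi+o(1))\,k/M\big).}
$$
*The same formula holds for $\lambda(\mathcal F')$ if $k/M\ge\sqrt{\ln M}$ and $k=o(M^2/\ln M)$. In that range, uniformly in $g$,*
$$
\|g\|^2\le e^{o(T)}\big(\mathcal E_{\mathcal F'}(g)+e^{2\pi T}\mathcal E_{X_0}(g)\big). \tag{4}
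$$

*(b) If $k/M^2\to\alpha\in(0,3/\pi^2)$, then*
$$
\boxed{\lambda(\mathcal F)=\exp\big(-(2\Lambda(\alpha)+o(1))\,M\big).}
$$

*(c) For $0<\alpha\le1/5$, we have $\Lambda(\alpha)=4\tanh s-2s$, where $s$ is the smaller positive solution of $\pi\alpha=2\sinh s/\cosh^2s$.*

Part (c) is proved in Appendix B. Parts (a) and (b) rest on two lemmas. The first constructs a vector that every small modulus nearly annihilates.

**Lemma 5 (Hidden vector).** *If $3\le M\le k/2$, there is $g\in\mathbb R^k$ with $\sum_xg_x=0$ such that*
$$
\|A_mg\|^2\le m\quad\text{for all }m\le M,\qquad\|g\|^2\ge cMT^{-3}e^{2\pi T}.
$$

*Proof.* Let $D=k-2M$, let $\mathcal T_D$ be the Chebyshev polynomial of degree $D$, and put
$$
U(\theta)=\mathcal T_D\big(\cos(\pi\theta)/\cos(\pi/M)\big).
$$
Then $U$ has a real coefficient vector of length $D+1$, on the frequencies $-D/2,\dots,D/2$. Let $g$ be the convolution of that vector with the vector $\chi$ consisting of $M$ entries $1$ followed by $M$ entries $-1$. Then $g\in\mathbb R^k$ has sum zero, and
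$$
|P_g|=|U|\,K,\qquad K(\theta)=2\sin^2(\pi M\theta)/|\sin\pi\theta| .
$$

We have $K(0)=0$, and $|U(a/m)|\le1$ for $0<a<m\le M$. By (1), $\|A_mg\|^2$ is at most the sum of the squared sums of $\chi$ over the classes modulo $m$. Each class sum lies in $\{-1,0,1\}$, so $\|A_mg\|^2\le m$.

Since $\operatorname{arccosh}(\sec t)\ge t$, we have $\max|U|=U(0)\ge\frac12e^{\pi(T-2)}$. On $[0,1/(2\pi k)]$, Bernstein's inequality gives $U\ge U(0)/2$, and also $K(\theta)\ge2M^2\theta$. Integrating $|P_g|^2$ over this interval gives $\|g\|^2\ge cM^4k^{-3}e^{2\pi T}$. ∎

**Corollary 1 (Condition number of MSS).** *Let $3\le M\le k/2$. For any moduli at most $M$ and any positive block weights, the weighted design matrix has condition number at least $cT^{-3/2}e^{\pi T}$.*

*Proof.* Normalize the weights to sum to one. The Gram matrix $G_w$ has unit diagonal, while $g^\top G_wg\le M$ for the vector of Lemma 5. ∎

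The second lemma turns a profile into a sampling inequality.

**Lemma 6 (Local interpolation).** *Fix $\gamma>1$, $L\ge0$, $\sigma_{\max}$ and $\delta>0$. Put*
$$
H=\max\Big(1,\frac{L+3}{\pi(\gamma-1)}\Big),\qquad R=H\sqrt{L+3},
$$
*and let $\Gamma$ be the boundary of the rectangle $[-R,R]+i[-H,H]$. The following holds once $T$ is large in terms of the fixed parameters.*

*Let $v$ be a $(\gamma,L)$-profile with density $\sigma\le\sigma_{\max}$, and let $X\subset\mathbb R$ be $M^{-1}$-separated. Suppose that*
$$
|X\cap I|\ge\max\Big(T\int_I\sigma-T^{2/3},\ MT^{-3}\Big) \tag{5}
$$
*for every interval $I\subseteq[-2R,2R]$ with $1\le|I|(\ln T)^4\le2$ and $T\int_I\sigma\ge T^{3/4}$. Then every entire function $Q$ satisfies*
$$
|Q(0)|^2\le\frac{e^{(2L+\delta)T}}M\sum_{x\in X,\,|x|\le2R}|Q(x)|^2+e^{-T}\oint_\Gamma|Q(z)|^2e^{-2\pi T|\operatorname{Im}z|}\,|dz|. \tag{6}
$$

*Proof.* All error terms depend only on $T$ and the fixed parameters. Write $E=M^{-1}\sum_{x\in X,|x|\le2R}|Q(x)|^2$.

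*Step 1: Selecting nodes.* Divide $[-2R,2R)$ into equal cells of length $h$, with $1\le h(\ln T)^4\le2$. For a cell $I$, put $n_I=\lfloor T\int_I\sigma-T^{3/4}\rfloor$. If $n_I<1$, select nothing from $I$.

Otherwise let $N=|X\cap I|$, and discard the points of $X\cap I$ at which $|Q|^2$ exceeds $T$ times its average over $X\cap I$. By Markov's inequality and (5), the number $N'$ of remaining points satisfies
$$
N'\ge(1-1/T)N\ge\max(n_I,N/2).
$$
Put $r=\lfloor N'/n_I\rfloor$, and select the remaining points of ranks $r,2r,\dots,n_Ir$ from the left. Since $n_I\le T/4$, we have $r\ge N/(4n_I)\ge MT^{-4}$.

Each selected point is at least $r/M$ to the right of the previous one, even across cells. Thus the selected points are $T^{-4}$-separated. By (5), each of them satisfies
$$
|Q(y)|^2\le T^4E. \tag{7}
$$
Delete the at most three selected points within $T^{-5}$ of $0$ or $\pm R$, and call the resulting set $Y$. Every cell $I$ contains $T\int_I\sigma+O(T^{3/4})$ points of $Y$, and at most $T\sigma_{\max}h$ of them.

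*Step 2: Their potential.* Uniformly for $z$ on or inside $\Gamma$,
$$
\sum_{y\in Y}\ln\max(|z-y|,T^{-5})=T\int_{-2R}^{2R}\ln|z-t|\,\sigma(t)\,dt+o(T). \tag{8}
$$
Indeed, the cells within distance $\sqrt h$ of $z$ contribute $O(T\sqrt h\ln T)=o(T)$ to each side. On any other cell, $\ln|z-t|$ is $O(\ln(1/h))$ and varies by at most $\sqrt h$. The total error from these cells is $O(T\sqrt h+T^{3/4}h^{-1}\ln(1/h))=o(T)$.

The function $Tv(z)-T\int_{-2R}^{2R}\ln|z-t|\sigma(t)\,dt$ is harmonic in the strip $|\operatorname{Re}z|<2R$. It is therefore the real part of a holomorphic function $\Phi$ there. Put
$$
F(z)=e^{\Phi(z)}\prod_{y\in Y}(z-y).
$$
By (8) and the separation in Step 1,
$$
\ln|F(z)|=Tv(z)+o(T)\quad(z\in\Gamma\cup\{0\}),\qquad
\ln|F'(y)|=Tv(y)+o(T)\quad(y\in Y,\ |y|<R).
$$
In particular, $|F(0)|\le e^{LT+o(T)}$ and $|F'(y)|\ge e^{-o(T)}$.

*Step 3: Interpolation.* The residue theorem gives
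$$
Q(0)=-\sum_{y\in Y,\,|y|<R}\frac{F(0)e^{-Ty^2/H^2}}{yF'(y)}Q(y)+\frac1{2\pi i}\oint_\Gamma\frac{F(0)e^{-Tz^2/H^2}}{zF(z)}Q(z)\,dz .
$$
By (7), the sum has absolute value at most $e^{LT+o(T)}\sqrt E$. For $z\in\Gamma$,
$$
\ln\left|\frac{F(0)e^{-Tz^2/H^2}}{F(z)}\right|+\pi T|\operatorname{Im}z|
\le T\Big(L+1-\frac{(\operatorname{Re}z)^2}{H^2}-\pi(\gamma-1)|\operatorname{Im}z|\Big)+o(T).
$$
By the choice of $H$ and $R$, this is at most $-2T+o(T)$ on all four sides. Squaring and applying Cauchy–Schwarz to the integral proves (6). ∎

We use the lemma with $Q(z)=P_g(\theta_0+z/M)$. Suppose its hypotheses hold for $X[\theta_0]$ at every $\theta_0$, with the same fixed parameters. Integrating (6) over $\theta_0\in[0,1]$ and using (1) gives
$$
\|g\|^2\le4Re^{(2L+\delta)T}\mathcal E_X(g)+O(e^{-T})\|g\|^2. \tag{9}
$$
The last term can be absorbed into the left side.

**Proof of Theorem 1(a).** For the vector of Lemma 5, (1) gives
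$$
\mathcal E_{\mathcal F}(g)\le M^{-2}\sum_{m\le M}m\|A_mg\|^2\le M.
$$
Hence $\lambda(\mathcal F')\le\lambda(\mathcal F)\le CT^3e^{-2\pi T}$.

For the lower bound, consider $\operatorname{Re}\sqrt{t^2-z^2}$, taking the root with nonnegative real part. This function is subharmonic and lies between $|\operatorname{Im}z|$ and $|\operatorname{Im}z|+t$. Its Riesz density is $|x|/(\pi\sqrt{x^2-t^2})$ on $|x|>t$, and zero elsewhere. Fix $\eta\in(0,1/2)$, put $\gamma=1+\eta$, and define
$$
v(z)=\frac{\pi\gamma}\eta\int_{1+\eta}^{1+2\eta}\operatorname{Re}\sqrt{t^2-(z-x_0)^2}\,dt,
$$
with $x_0$ from the relevant part of Lemma 1. Averaging over $t$ bounds the density by some $\sigma_{\max}(\eta)$. Thus $v$ is a $(\gamma,L)$-profile with $L=\pi(1+\eta)(1+2\eta)$, and its density vanishes for $|x-x_0|\le1+\eta$.

For large $T$, every interval on which (5) is required is therefore disjoint from $(x_0-1,x_0+1)$. We check (5) in the two cases.

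- For $\mathcal F$, Lemma 1(a) gives at least $|I|M/5$ points. This implies (5) because $T=o(M)$.
- For $\mathcal F'$, Lemma 1(b) gives at least $c|I|M/\ln M$ points. This implies (5) because $T=o(M/\ln M)$ and $\ln M\le T^2$.

Now apply (9), and let $\eta,\delta\to0$.

To prove (4), use this profile only when $\theta_0\in\mathfrak M$. In that case all points in the sum in (6) come from $X_0$. When $\theta_0\notin\mathfrak M$, Lemma 1(b) permits the $(\gamma,0)$-profile $\pi\gamma|\operatorname{Im}z|$. Integrate over the two sets of $\theta_0$, add the results, and again let $\eta,\delta\to0$. ∎

**Proof of Theorem 1(b).** Write $\lambda=\lambda(\mathcal F)$.

*Lower bound on $\lambda$.* Fix $\alpha<\alpha_1<\alpha_2<3/\pi^2$ and $\delta>0$. Take an $(\alpha_2,L_2)$-profile $u$ with density at most $\rho$ and $L_2\le\Lambda(\alpha_2)+\delta$. Given $\theta_0$, take $d$ and $x_0$ from Lemma 1(a), and put
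$$
v(z)=\frac{u(d(z-x_0))}{d\,\alpha_1}.
$$
This is an $(\alpha_2/\alpha_1,L_2/\alpha_1)$-profile. Its density is at most $\rho(d(x-x_0))/\alpha_1\le1/\alpha_1$.

For large $M$ we have $T\le\alpha_1M$, $\sqrt M\ln M=o(T^{2/3})$ and $MT^{-3}\le1$. Thus Lemma 1(a) implies (5). By (9),
$$
-\ln\lambda\le(2L_2+\delta)M+O(1).
$$
Letting $\delta\to0$ and $\alpha_2\downarrow\alpha$, Lemma 2 gives $\limsup(-\ln\lambda)/(2M)\le\Lambda(\alpha)$.

*Upper bound on $\lambda$.* We construct a profile from the design. Choose a $k$-subset $Y$ of $\mathcal F\cap[0,1)$ that maximizes $\prod_{y<y'}|\sin\pi(y-y')|$. Let $F(\theta)$ be a constant multiple of $\prod_{y\in Y}\sin\pi(\theta-y)$, normalized so that $\min_{y\in Y}|F'(y)|=\pi$. The Lagrange functions
$$
\ell_y(\theta)=\frac{\pi F(\theta)}{F'(y)\sin\pi(\theta-y)}
$$
have the form $P_g$ with $g\in\mathbb C^k$.

Replacing $y$ by $\theta$ multiplies the maximized product by $|\ell_y(\theta)|$. Hence $|\ell_y|\le1$ on $\mathcal F$, and the coefficient vector of $\ell_y$ has squared norm at most $1/\lambda$. Choosing $y$ with $|F'(y)|=\pi$, we obtain
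$$
|F(\theta)|\le\sqrt{k/\lambda}\;e^{\pi k|\operatorname{Im}\theta|}. \tag{10}
$$
On the other hand, interpolating $e(\pm(k-1)\theta/2)$ on $Y$ gives
$$
e^{\pi(k-1)|\operatorname{Im}\theta|}\le\sum_{y\in Y}|\ell_y(\theta)|\le\frac{k|F(\theta)|}{\sinh(\pi|\operatorname{Im}\theta|)}. \tag{11}
$$

Pass to a subsequence on which $(-\ln\lambda)/(2M)$ tends to its lower limit $L$, which is finite by the first part. Put $v_M(z)=M^{-1}\ln|F(z/M)|$. By (10), these subharmonic functions are locally uniformly bounded above. By (11), they do not tend to $-\infty$. A further subsequence therefore converges in $L^1_{\rm loc}$ to a subharmonic function $v$ (Hörmander 1983, Theorem 4.1.9), and the Riesz measures converge vaguely.

The Riesz measure of $v_M$ puts mass $1/M$ on each point of a subset of $\mathcal F[0]$. By Lemma 1(a) with $b/d=0/1$, the Riesz measure of $v$ is at most $\rho(x)\,dx$. In particular, $v$ is continuous. Passing to the limit in (10) and (11) shows that $v$ is an $(\alpha,L)$-profile. Hence $L\ge\Lambda(\alpha)$. ∎

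### 4.2 Worst-Case Communication Cost

We first record the information inequality behind the lower bounds. Let $\mathbf u$ be the uniform distribution on $[k]$. For a real vector $g$ with sum zero, let $J(g)$ be the Fisher information at $\tau=0$ of one report whose input has law $\mathbf u+\tau g$. Then $J(g)=\sum_mw_mJ_m(g)$, where $J_m$ is the information conditional on the modulus.

**Lemma 7 (Information bounds).** *Let $g_1,\dots,g_D$ be orthonormal vectors, each with sum zero. Every residue protocol with an unbiased decoder satisfies*
$$
Vk\,\mathcal I\ge\sum_{j}\frac1{J(g_j)}-1. \tag{12}
$$
*Moreover, for every $g$ with sum zero:*

*(i) $J_m(g)\le2m\|A_mg\|^2$ if $m\le k$;*

*(ii) $J_m(g)\le(e^\varepsilon-1)^2\|A_mg\|^2$ if the randomizer is SS;*

*(iii) $\sum_jJ_m(g_j)\le k(e^\varepsilon-1)^2$.*

*Proof.* Draw the inputs independently from $\mathbf u+\tau g_j$. Then $\hat{\mathbf f}$ is unbiased for this law, so the Cramér–Rao inequality gives $\operatorname{Var}\langle\hat{\mathbf f},g_j\rangle\ge1/(nJ(g_j))$ at $\tau=0$. These variances sum to at most
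$$
\mathbb E\|\hat{\mathbf f}-\mathbf u\|^2=\mathbb E\|\hat{\mathbf f}-\mathbf f\|^2+\mathbb E\|\mathbf f-\mathbf u\|^2\le(Vk\,\mathcal I+1)/n .
$$
This proves (12).

For (i), every residue has probability at least $1/(2m)$ under $\mathbf u$, and randomizing the residue cannot increase Fisher information.

For (ii), every subset $Z$ has probability at least $p_0=\big[\binom m\omega(1+(e^\varepsilon-1)\omega/m)\big]^{-1}$. The derivative of its probability in $\tau$ is $p_0(e^\varepsilon-1)\langle\mathbf 1_Z,A_mg\rangle$. Thus $J_m(g)$ is at most $(e^\varepsilon-1)^2$ times the uniform average of $\langle\mathbf 1_Z,A_mg\rangle^2$. That average equals $\frac{\omega(m-\omega)}{m(m-1)}\|A_mg\|^2\le\|A_mg\|^2$.

For (iii), condition on $m$ and put $r_y(x)=\Pr[y\mid x]/\Pr_{\mathbf u}[y]-1$. Privacy gives $|r_y(x)|\le e^\varepsilon-1$. Since $J_m(g)=\mathbb E_y\langle r_y,g\rangle^2$, the claim follows from Bessel's inequality. ∎

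**Theorem 2 (Thresholds for the largest modulus).** *Fix $t>0$, and restrict all moduli to be at most $M=\lfloor tk/\ln k\rfloor$.*

*(a) The optimal inflation of SS-based protocols is $1+o(1)$ if $t>2\pi$, and $k^{2\pi/t-1+o(1)}$ if $t\le2\pi$.*

*(b) The optimal inflation of all residue protocols is $1+o(1)$ if $t>\pi$, and $k^{2\pi/t-2+o(1)}$ if $t\le\pi$.*

*Both are attained with prime moduli. In (a), the user side can be taken to be that of MSS.*

*Proof.* Here $e^{2\pi T}=k^{2\pi/t+o(1)}$ and $M=k^{1-o(1)}$.

*Lower bounds.* Normalize the vector of Lemma 5 to a unit vector $g$. For SS-based protocols, Lemma 7(ii) gives $J(g)\le CT^3e^{-2\pi T}$. For all residue protocols, Lemma 7(i) gives $J(g)\le CMT^3e^{-2\pi T}$. Apply (12), together with the general bound $\mathcal I\ge1-o(1)$.

*Upper bounds.* Take $w$ uniform on $\mathcal P$. By Lemma 4 and the prime number theorem, $\|G_w-I\|_F^2=O((\ln k)^4)$. If $\eta=o(1)$, then $G\succeq(1-\eta)G_w$ has $O((\ln k)^4)$ eigenvalues below $1/4$, and all but $o(k)$ of its eigenvalues are at least $1-o(1)$. By (3),
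$$
\mathcal I\le1+o(1)+k^{-1+o(1)}/\lambda_{\min}(G). \tag{13}
$$
By (1), $g^\top G_wg\ge\mathcal E_{\mathcal F'}(g)$. With $\eta=0$, Theorem 1(a) and (13) prove (a).

For (b), take $\eta=1/\ln k$. Since $X_0$ has at most $k^{1+o(1)}$ points per period, every real $g$ satisfies
$$
\eta\beta\,\mathbb E\langle\psi,g\rangle^2=\frac{\eta\beta M^2}{2|X_0\cap[0,1)|}\,\mathcal E_{X_0}(g)\ge k^{1-o(1)}\mathcal E_{X_0}(g).
$$
By (4), $1/\lambda_{\min}(G)\le k^{o(1)}(1+e^{2\pi T}/k)$. Substitute this in (13). ∎

At asymptotically optimal accuracy, the longest MSS message can thus be shorter than an SS message by a factor of $(1+o(1))\ln k/(2\pi)$, and by no more.

### 4.3 Average Communication Cost

Small moduli leave only a few directions poorly measured. These directions can be assigned to a small fraction of the users, which gives a much larger saving on average. Let $\bar m=\sum_mw_mm$.

**Theorem 3 (Threshold for the mean modulus).** *Every residue protocol with pairwise-coprime moduli and an unbiased decoder satisfies*
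$$
\mathcal I\ge\frac{\sqrt{k\ln k}}{48e^\varepsilon\bar m}-o(1).
$$
*Conversely, for every $K=K(k)\to\infty$, some SS-based protocol with prime moduli has $\bar m\le2K\sqrt{k\ln k}$ and $\mathcal I=1+o(1)$. Its expected message length is $O(K\sqrt{k\ln k})$ bits.*

*Proof. Lower bound.* Put $M_*=\frac13\sqrt{k\ln k}$. The moduli in $[2,M_*]$ have distinct least prime factors. By the prime number theorem, their sum is at most $(2/9+o(1))k$. Hence the vectors with sum zero that are annihilated by all the corresponding $A_m$ form a space of dimension $D\ge k/2$.

Take an orthonormal basis $g_1,\dots,g_D$ of this space. Only moduli above $M_*$ contribute to $J(g_j)$, and their total probability is at most $\bar m/M_*$. By Lemma 7(iii),
$$
\sum_jJ(g_j)\le(\bar m/M_*)\,k(e^\varepsilon-1)^2 .
$$
The claim follows from (12) and $\sum_j1/J(g_j)\ge D^2/\sum_jJ(g_j)$.

*Upper bound.* We may assume $2\le K\le\ln k$. Put $M_j=2^jK\sqrt{k\ln k}$ for $0\le j\le j^*$, where $j^*$ is the first index with $M_{j^*}\ge2k$. Choose scale $j$ with probability
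$$
a_j=3^{-j}/K\quad(1\le j\le j^*),\qquad a_0=1-\sum_{j\ge1}a_j ,
$$
and then choose a uniform prime in $(M_j/2,M_j]$. This gives $\bar m\le(1+2/K)M_0\le2M_0$.

Write $G=\sum_ja_jG_j$, where $G_j$ is the Gram matrix of scale $j$. The primes at the last scale exceed $k$, so $G_{j^*}=I$. By Lemma 4,
$$
\|G_j-I\|_F^2\le Ck^2\ln k/M_j^2=Ck\,4^{-j}K^{-2}.
$$
The case $j=0$ shows that all but $o(k)$ eigenvalues of $G$ are at least $1-o(1)$. More generally, since $G\succeq a_jG_j$, at most $Ck4^{-j}K^{-2}$ eigenvalues of $G$ lie below $a_j/2$, and none lies below $a_{j^*}/2$. Grouping the eigenvalues into the intervals $[a_{j+1}/2,a_j/2)$ gives
$$
\sum_{\nu_i<1/4}\nu_i^{-1}\le\sum_{j<j^*}\frac{Ck4^{-j}K^{-2}}{a_{j+1}/2}\le\frac{Ck}K\sum_{j\ge0}(3/4)^j=o(k).
$$
Now apply (3). A report with modulus $m$ takes at most $m+O(\log k)$ bits. ∎

### 4.4 Biased and Adaptive Estimation

MSS is run with ridge regularization in practice, so we also consider biased estimators. Suppose the inputs are independent samples from an unknown distribution on $[k]$. For each sample, the server adaptively chooses one modulus $m\le M$ and sees $x\bmod m$ *without noise*. Let $n^*$ be the least number of samples with which some procedure learns every distribution to total variation error $1/5$ with probability at least $2/3$.

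**Theorem 4 (Sample complexity).** *For $2\le M\le k$,*
$$
\frac{c}{M^3\lambda(\mathcal F)}\le n^*\le\frac{Ck^2}{\lambda(\mathcal F)},
$$
*and the upper bound is attained by an $\varepsilon$-LDP protocol. Consequently,*
$$
n^*=\begin{cases}\exp\big((2\pi+o(1))k/M\big)&\text{if }M/\sqrt k\to\infty\text{ and }M=o(k/\ln k),\\[2pt]
\exp\big((2\Lambda(\alpha)+o(1))M\big)&\text{if }k/M^2\to\alpha\in(0,3/\pi^2),\\[2pt]
\infty&\text{if }k>\sum_{m\le M}\varphi(m).\end{cases}
$$

*Proof.* Write $\lambda=\lambda(\mathcal F)\le1$. For the upper bound, take $\eta=0$ and $w$ uniform on $\{2,\dots,M\}$. By (1), $G\succeq\lambda I$. By Lemma 3, the expected squared $\ell_2$ error, including sampling error, is at most $Ck/(n\lambda)$. Cauchy–Schwarz and Markov's inequality give the claim.

For the lower bound, we may assume $M\sqrt\lambda\le1/2$, since otherwise it is trivial. Let $g$ be a real unit vector that minimizes $\mathcal E_{\mathcal F}$, and put $g'=g-(\sum_xg_x)\mathbf e_0$. By (1), both $|\sum_xg_x|$ and $\|A_mg\|$ are at most $M\sqrt\lambda$. Thus $g'$ has sum zero, $\|g'\|_1\ge1/2$, and $\|A_mg'\|\le2M\sqrt\lambda$ for all $m\le M$.

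Let $g'_\pm$ be the positive and negative parts of $g'$. The distributions $\mu_\pm=\mathbf u/2+g'_\pm/\|g'\|_1$ are at total variation distance $1/2$. Both give every residue probability at least $1/(4m)$, so
$$
\mathrm{KL}(A_m\mu_+\,\|\,A_m\mu_-)\le\chi^2(A_m\mu_+\,\|\,A_m\mu_-)\le64M^3\lambda .
$$
By the chain rule, the divergence between the two adaptive transcripts is at most $64nM^3\lambda$. A successful learner distinguishes $\mu_+$ from $\mu_-$ with probability $2/3$, so Pinsker's inequality gives $n\ge c/(M^3\lambda)$. The asymptotic formulas follow from Theorem 1. ∎

## 5 Conclusion

We determined the exponential rate at which a histogram becomes harder to recover as its moduli shrink, and with it the exponential order of the smallest eigenvalue of the large sieve. For private frequency estimation, optimal accuracy requires a largest modulus of order $k/\ln k$, with explicit constants. The mean modulus can be nearly as small as $\sqrt{k\ln k}$, provided the moduli are drawn from many scales.

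Our results are asymptotic, hold for fixed $\varepsilon$, and do not optimize decoding time. We have not treated the endpoint $\alpha=3/\pi^2$, a closed form for $\Lambda$ beyond $\alpha=1/5$, or prime moduli when $k$ is of order $M^2/\ln M$.

## References

Arcolezi, H. H. 2025. Private Frequency Estimation Via Residue Number Systems. arXiv:2511.11569.

Boca, F. P.; and Radziwiłł, M. 2020. Limiting distribution of eigenvalues in the large sieve matrix. *J. Eur. Math. Soc.* 22. arXiv:1609.05843.

Davenport, H. 2000. *Multiplicative Number Theory*, 3rd ed. Springer.

Dragnev, P. D.; and Saff, E. B. 1997. Constrained energy problems with applications to orthogonal polynomials of a discrete variable. *J. Anal. Math.* 72.

Feldman, V.; Nelson, J.; Nguyen, H.; and Talwar, K. 2022. Private frequency estimation via projective geometry. In *ICML*.

Hörmander, L. 1983. *The Analysis of Linear Partial Differential Operators I*. Springer.

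Kargaev, P.; and Zhigljavsky, A. 1997. Asymptotic distribution of the distance function to the Farey points. *J. Number Theory* 65.

Pan, M. 2026. Strict optimality of frequency and distribution estimation under local differential privacy. arXiv:2603.11523.

Park, H.-Y.; Nam, S.-H.; and Lee, S.-H. 2024. Exactly optimal and communication-efficient private estimation via block designs. *IEEE J. Sel. Areas Inf. Theory*. Numbering follows arXiv:2305.01261.

Rakhmanov, E. A. 1996. Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. *Sb. Math.* 187.

Ramaré, O. 2007. Eigenvalues in the large sieve inequality. *Funct. Approx. Comment. Math.* 37.

Ramaré, O. A spectral resolution of the large sieve. Preprint.

Schlage-Puchta, J.-C. 2009. Lower bounds for expressions of large sieve type. *Arch. Math. (Brno)* 45.

Schmeisser, G.; and Stenger, F. 2007. Sinc approximation with a Gaussian multiplier. *Sampl. Theory Signal Image Process.* 6.

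Wang, S.; Huang, L.; Wang, P.; Nie, Y.; Xu, H.; Yang, W.; Li, X.-Y.; and Qiao, C. 2016. Mutual information optimally local private discrete distribution estimation. Preprint.

Ye, M.; and Barg, A. 2018. Optimal schemes for discrete distribution estimation under locally differential privacy. *IEEE Trans. Inf. Theory* 64.

## A Local Counts of Fractions

**Bounds on $\rho$.** Put $\Phi_N=\sum_{j\le N}\varphi(j)\le N^2$. The number of coprime pairs in $\{1,\dots,N\}^2$ is $2\Phi_N-1\ge N^2(1-\sum_pp^{-2})$, so $\Phi_N\ge0.273N^2$. This gives $\Phi_N/(N+1)^2\ge0.215$ for $N\ge8$. The values $\Phi_1,\dots,\Phi_7=1,2,4,6,10,12,18$ satisfy the same bound.

**Proof of Lemma 1(a).** Choose integers $b',d'$ with $b'd-bd'=1$. Every integer pair can be written uniquely as $(m,a)=t(d,b)+j(d',b')$. In these coordinates,
$$
\gcd(m,a)=\gcd(t,j),\qquad \frac am-\frac bd=\frac j{dm}.
$$
For $u>0$, a fraction with $1\le m\le M$ lies in $(b/d,\,b/d+u/(dM)]$ exactly when $1\le j\le u$ and $jM/u\le m\le M$. For fixed $j$, this confines $t$ to an interval of length $(M/d)(1-j/u)$. By Möbius inversion, the number of reduced fractions is
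$$
\sum_{j\le u}\Big(\frac{\varphi(j)}j\,\frac Md\Big(1-\frac ju\Big)+O(\tau(j))\Big)=\frac Md\int_0^u\rho+O(u\ln(u+2)),
$$
where $\tau$ is the divisor function. The count to the left of $b/d$ is obtained in the same way. For $x\in I$, the parameter $u=d(x-x_0)$ satisfies $|u|\le(R+1)\sqrt M$. Subtracting the signed counts at the endpoints of $I$ proves the claim. ∎

**Proof of Lemma 1(b).** Put $\mathcal L=\ln M$. We use two classical results (Davenport 2000, Chapters 22 and 25).

- *Siegel–Walfisz.* For fixed $A$, $q\le(\ln y)^A$ and $\gcd(a,q)=1$, the number of primes $p\le y$ with $p\equiv a\bmod q$ is $\operatorname{li}(y)/\varphi(q)+O_A(ye^{-c_A\sqrt{\ln y}})$.
- *Vinogradov.* For $\gcd(a,q)=1$, we have $\sum_{p\le y}e(pa/q)\ln p=O\big((yq^{-1/2}+y^{4/5}+(yq)^{1/2})(\ln y)^4\big)$.

By Dirichlet's theorem, choose a reduced fraction $b/d$ with $d\le M/\mathcal L^{44}$ and $|\theta_0-b/d|\le\mathcal L^{44}/(dM)$. Put $x_0=M(b/d-\theta_0)$ and $h=|I|$. Write $I'=\theta_0+I/M=[\theta,\theta+h/M]$, noting that the endpoints change the count by at most two.

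*Case 1: $d>\mathcal L^{44}$.* This case includes every $\theta_0\notin\mathfrak M$, and it does not use disjointness. Here $|\theta-b/d|\le(R+1)/M$. For $1\le j\le\mathcal L^6$, the reduced denominator of $jb/d$ lies in $[\mathcal L^{38},M/\mathcal L^{44}]$. Vinogradov's bound at $jb/d$ is therefore $O(M\mathcal L^{-15})$ for all $y\le M$. Partial summation gives
$$
\sum_{M/2<p\le M}e(jp\theta)=O_R(M\mathcal L^{-9}).
$$
By the Erdős–Turán inequality, the number of primes in $(M/2,M]$ with $\lceil p\theta\rceil-p\theta\le h/2$ is
$$
(1+o(1))\frac{hM}{4\mathcal L}+O_R(M\mathcal L^{-7})\ge\frac{hM}{5\mathcal L}.
$$
Each such prime gives a point $\lceil p\theta\rceil/p\in I'$. The fraction $b/d$ is at least $\mathcal L^{44}/M$ from every integer, so $I'$ contains no integer. Hence these points are distinct.

*Case 2: $d\le\mathcal L^{44}$.* By disjointness and symmetry, we may assume that $I'=b/d+[u,u+h]/M$ with $1\le u\le\mathcal L^{44}+R$. Put $N=\lfloor u\rfloor$. Let $1\le j\le Nd$ be coprime to $d$. Every prime $p$ with
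$$
bp\equiv-j\pmod d,\qquad \frac{jM}{d(u+h)}\le p\le\frac{jM}{du}
$$
gives a point $a/p\in I'$, where $a=(bp+j)/d$.

This range of $p$ lies in $(M^{3/4},M]$. Its length is at least $jhM/(9dN^2)$, which is at least $M/\mathcal L^{C}$. By Siegel–Walfisz, it contains at least $jhM/(18dN^2\varphi(d)\mathcal L)$ primes of the required class. The admissible values of $j$ sum to at least $N^2d\varphi(d)/2$. We therefore obtain at least $hM/(36\mathcal L)$ pairs $(a,p)$. Again $I'$ contains no integer, so they give distinct points. ∎

## B Closed Form of the Critical Exponent

We prove Theorem 1(c) by constructing the optimal profile in (2).

**Setting.** Put $S=\sinh s$ and $b=\cosh s$, so that $\pi\alpha=2S/b^2$. The assumption $\alpha\le1/5$ implies $S^2\le1/8$. For $\operatorname{Im}z>0$, let $p=\sqrt{b^2-z^2}$ be the root with positive real part. Then $Sz/p$ lies in the upper half-plane. Using the principal branch of $\operatorname{artanh}$ and any holomorphic branch of the logarithm, define
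$$
W(z)=\pi\alpha p+\frac2z\operatorname{artanh}\frac{Sz}p-\log\frac{p+S}{p-S}.
$$
The identities $p^2-S^2=1-z^2$ and $p^2-S^2z^2=b^2(1-z^2)$ give
$$
W'(z)=\frac{\pi\alpha p}z-\frac2{z^2}\operatorname{artanh}\frac{Sz}p .
$$
Let $v=\operatorname{Re}W$, extended by $v(\bar z)=v(z)$. The logarithmic singularities at $\pm1$ cancel, so $v$ is continuous on $\mathbb C$. It is even, it vanishes at real $x$ with $|x|\ge b$, and $v(z)-\pi\alpha|\operatorname{Im}z|\to0$ at infinity. Moreover,
$$
v(0)=\pi\alpha b+\frac{2S}b-\ln\frac{b+S}{b-S}=4\tanh s-2s .
$$

**Size of $v$.** For $0<x<b$ with $x\ne1$, put $t=p/x$. Then
$$
v'(x)=\frac2{b^2}\Big(St-(1+t^2)\operatorname{Re}\operatorname{artanh}(S/t)\Big)<0,
$$
because $\operatorname{Re}\operatorname{artanh}(S/t)\ge\min(S/t,\,t/S)$ and $S<1$. Thus $0\le v\le v(0)$ on $\mathbb R$. The maximum principle in each half-plane gives $0\le v(z)-\pi\alpha|\operatorname{Im}z|\le v(0)$ on $\mathbb C$.

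**Density of $v$.** Since $W'$ has at worst logarithmic singularities, the Riesz measure of $v$ has density $\sigma(x)=-\operatorname{Im}W'(x+i0)/\pi$. This is $0$ for $|x|<1$ and $x^{-2}$ for $1<|x|<b$. Hence $\sigma=\rho$ almost everywhere on $(-b,b)$.

For $x>b$, put $r=\sqrt{1-b^2/x^2}$. Then
$$
0\le\sigma(x)=\alpha r+\frac2{\pi x^2}\arctan\frac Sr\le\frac\alpha r .
$$
We check that $\sigma\le\rho$ in three ranges.

- For $b<x<2$, the inequality is equivalent to $Sr/(1-r^2)\le\arctan(r/S)$. The left side is convex in $r$, the right side is concave, and both vanish at $r=0$. It therefore suffices to check the value of $r$ at $x=2$. There the left side equals $2\pi\alpha r\le\pi\sqrt3/5<1.09$. The right side exceeds $\arctan2>1.10$, since $r^2/S^2\ge23/4$.
- For $x\ge3$, we have $r^2\ge7/8$, so $\sigma\le\alpha/r<0.214<\rho$.
- For $2\le x<3$, the function $x^2/r$ is increasing. Hence $x^2\sigma<9\cdot0.214<2=x^2\rho$.

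Thus $v$ is an $(\alpha,v(0))$-profile with $\sigma\le\rho$, and $\Lambda(\alpha)\le v(0)$.

**Optimality.** Let $u$ be any $(\alpha,L)$-profile with density at most $\rho$. The difference $u-v$ is bounded and continuous. It is nonnegative on the two rays $\{x\in\mathbb R:|x|\ge b\}$. It is superharmonic off these rays, because the density of $v$ equals $\rho$ on $(-b,b)$. The minimum principle for bounded superharmonic functions gives $u\ge v$, so $L\ge u(0)\ge v(0)$. Therefore
$$
\boxed{\Lambda(\alpha)=4\tanh s-2s\qquad(0<\alpha\le1/5).}
$$
∎
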